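\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\nt}{n_{\rm tot}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}

\title{Minimax-Optimal Federated Topic Learning\\ When Every Hospital Codes Differently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for federated topic models of electronic health records assume that all hospitals share one topic-loading matrix. Hospitals, however, differ in how readily they record the same clinical event. We let each of $M$ sites record each of $p$ concepts with its own unknown probability, possibly zero, and we leave its patient mixture unknown too. Even a centralized analysis of all records is then inconsistent if it ignores the site labels. We show that, under overlap and coverage conditions, the $Mp$ coding parameters nevertheless cost nothing in rate. Each site sends one message of size nearly linear in $p$, and the server averages the $K\times K$ minors of the uploaded matrices, where $K$ is the number of topics. For fixed $K$, a polynomial-time procedure recovers the shared topics, up to unavoidable rescalings, at rate $\sqrt{p\log p/(N\nt)}$ from $\nt$ records of length $N$. This holds even when each site has only $K$ patients with two codes each. A lower bound matches the rate up to a constant, and it applies to centralized data without coding differences. Sites can then compute patient representations on a scale common to all of them. Without overlap between topics, the error can decay as slowly as $M^{-1/4}$.
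\end{abstract}

\section{Introduction}\label{sec:intro}

A topic model describes each electronic health record (EHR) as a mixture of a few distributions over clinical concepts. Fitting it across hospitals should reveal disease patterns that do not belong to any one institution. Two things make hospitals look different. They treat different patients, and they code the same patient differently. A concept may be frequent at a hospital because the condition is common there, or because its staff record it more diligently.

Yan et al.~\cite{yan} introduced Federated Topic-SCORE, a non-iterative method that averages local spectral projectors. Their theory allows differences in case mix but requires a common loading matrix $A$. They point out that coding variation outside the span of $A$ is not covered, and they name site-specific loadings, together with the resulting problem of aligning topics, as an important extension. This raises a basic question. If each hospital distorts the topics in its own unknown way, can a network still learn them as accurately as from one undistorted pooled sample?

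We answer yes for arbitrary concept-by-site recording probabilities, which give site $m$ the loadings $A_m=\diag(b_m)A$. In log-linear terms, the concept $\times$ topic $\times$ site table may contain all three two-factor interactions. This is the largest hierarchical model short of the saturated one, in which the sites share nothing. There is no longer a common subspace to average. A site may also hold far fewer tokens than the $p$ entries of $b_m$, so it can neither estimate its coding effects nor fit its own topics. We eliminate the coding effects instead. They multiply all minors of a site's co-occurrence table that involve the same $2K$ concepts by one common factor, and this property survives averaging over sites.

Our work differs from earlier work in two ways. First, the available rates for anchor-word topic models \cite{arora,bing,kw1,kw2,yan} assume one loading matrix, and distributed principal component analysis \cite{fan} assumes one leading subspace. In the regular common-loading model, these topic-model papers prove a lower bound of order $\sqrt{p/(N\nt)}$, and the short-document upper bound of \cite{kw2} is $\sqrt{p\log \nt/(N\nt)}$ for $N\ge\log^3\nt$. Multiplicative source effects are familiar in applied topic models \cite{sage,stm,mtm} and in sequencing studies \cite{mclaren}. Some of those models are more flexible than ours, but we know of no recovery rate for them. Second, the elimination of incidental parameters \cite{neyman,bonhomme} usually concerns a low-dimensional target and observed covariates. Our averaging step follows the principle of the Mantel--Haenszel estimator \cite{mh,breslow}, which sums products within strata before taking ratios. Here the covariates are latent and the target has dimension of order $p$.

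Several tools are borrowed. Expected determinants of sums of independent rank-one matrices are classical \cite{vdv}, and Kong \cite{kong} uses them for count tables. Projective frames and unknown row scales are standard in multiple-view geometry \cite{sturm,hz}, which also supplies the direct linear transformation behind our membership estimator. We use the common scheme of a spectral start followed by local refinement \cite{wf}. Marginal normalization and the final simplex step come from \cite{kw1,yan,gv}.

This paper makes three contributions.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We give a one-message protocol that attains the minimax rate, including its logarithm, under unknown coding effects at every site (Theorems~\ref{thm:main} and~\ref{thm:lower}). Neither the site sizes nor the record length needs to grow.
\item We separate case mix from coding practice, obtaining patient representations that are comparable across sites (Theorem~\ref{thm:w}).
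\item We show that site labels are indispensable, and that the usual assumptions of the common-loading theory do not suffice for the pooled rate (Theorem~\ref{thm:neg}).
\end{itemize}

\section{Problem setup and method}\label{sec:method}

\subsection{Federated topic model with coding effects}

Fix $K\ge2$. The columns of $A\in\R^{p\times K}$ are probability vectors. Write its $j$th row as $a_j=h_j\pi_j$, where $h_j=\|a_j\|_1$ and $\pi_j\in\Delta^{K-1}$ is the \emph{topic profile} of concept $j$. Then $\mu=h/K$ is a probability vector. Site $m$ records concept $j$ with probability $b_{mj}\in[0,1]$. It has $n_m$ patients with fixed unknown memberships $w_i^{(m)}\in\Delta^{K-1}$. Their frequency vectors are independent and satisfy
\begin{equation}\label{eq:model}
Nd_i^{(m)}\sim{\rm Multinomial}(N,q_i^{(m)}),\qquad
q_i^{(m)}=\frac{A_mw_i^{(m)}}{\|A_mw_i^{(m)}\|_1},\qquad A_m=\diag(b_m)A .
\end{equation}
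The model of \cite{yan} is the case $b_{mj}\equiv1$. Put $\nt=\sum_mn_m$, $\alpha_m=n_m/\nt$ and $\Sigma_{W,m}=n_m^{-1}\sum_iw_i^{(m)}w_i^{(m)\top}$.

Row scalings of $A$ can be absorbed into the $b_m$, and column scalings into the memberships. The data therefore cannot determine more than the class of $A$ under rescaling, and we use the loss
\[
L^\circ(\widehat A,A)=\inf_{D_1,D_2,P}\|D_1\widehat APD_2-A\|_1 .
\]
Here $D_1,D_2$ are positive diagonal matrices, $P$ is a permutation matrix, and the norm is entrywise. For profiles and memberships, the ambiguity is a choice of one unit for each topic, common to all sites. Given $\gamma\in(0,\infty)^K$, define probability vectors by $\pi_j^\gamma(k)\propto\gamma_k\pi_j(k)$ and $w^\gamma(k)\propto w(k)/\gamma_k$. Anchor concepts and all concept-by-topic odds ratios are the same for every $\gamma$.

Vectors $z_0,\dots,z_K\in\R^K$ form a \emph{$c$-frame} if any $K$ of them have determinant at least $c$ in absolute value. Given $c_0>0$, call site $m$ \emph{informative} if $\lambda_{\min}(\Sigma_{W,m})\ge c_0$ and
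\begin{equation}\label{eq:overlap}
\sum_{j_0,\dots,j_K}\ \prod_{k=0}^K(b_{mj_k}\mu_{j_k})\ \mathbb I\{\pi_{j_0},\dots,\pi_{j_K}\text{ form a $c_0$-frame}\}\ge c_0 .
\end{equation}
For sample splitting, the sites are divided in advance into groups $\cM_1,\cM_2,\cM_3$.

\begin{assumption}[Regularity: anchors, overlap and coverage]\label{ass}
For a constant $c_0>0$: (i) each topic $k$ has an anchor concept, that is, a $j$ with $\pi_j=e_k$; (ii) $\min_jh_j\ge c_0K/p$, and every column of every $A_m$ has sum at least $c_0$; and (iii) for $s=1,2,3$ and all $j_1,\dots,j_{2K}\in[p]$,
\[
\sum_{m\in\cM_s\text{ informative}}\alpha_m\prod_{a=1}^{2K}b_{mj_a}\ge c_0 .
\]
\end{assumption}

Suppose first that the $b_{mj}$ are bounded below. The overlap condition~\eqref{eq:overlap} then concerns $A$ alone. It holds, for example, if each topic has a constant mass of near-anchors and a constant mass of concepts load substantially on all topics, as in the simulation design of \cite{yan}. Part (iii) then asks that the locally rich sites of each group hold a constant share of all patients. We need not know which sites these are. In general, (iii) also allows each site to omit a constant fraction of the vocabulary. The vectors $b_m$ need not be random, close to each other, or unrelated to case mix.

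\subsection{Minors and projective geometry}

Assume $N\ge2$. Put the tokens of each record in random order and group them into $\lfloor N/2\rfloor$ pairs. Site $m$ obtains $t_m=n_m\lfloor N/2\rfloor$ independent pairs $(\xi_i,\xi_i')$. The two tokens of a pair are independent draws from the law $q_i$ of its patient. For a set $\cI$ of pairs, define the co-occurrence table $G_\cI=|\cI|^{-1}\sum_{i\in\cI}e_{\xi_i}e_{\xi_i'}^\top$. Let $\bar G_m$ be the table of all pairs at site $m$.

For $J=(j_1,\dots,j_{2K})\in[p]^{2K}$, let $G[J]$ be the minor of $G$ with rows $j_1,\dots,j_K$ and columns $j_{K+1},\dots,j_{2K}$. Write $J_\sigma$ for the rearrangement of $J$ by a permutation $\sigma$ of $[2K]$. For vectors in $\R^K$, set
\[
v_0(x_1,\dots,x_{2K})=\det(x_1,\dots,x_K)\det(x_{K+1},\dots,x_{2K}),
\]
and let $v(x_1,\dots,x_{2K})\in\R^{(2K)!}$ list the values of $v_0$ on all rearrangements of its arguments.

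\begin{proposition}[Averaged minors]\label{prop:minor}
There is a symmetric function $\Omega:[p]^{2K}\to[0,\infty)$ such that
\[
\Big(\E\sum_m\alpha_m\bar G_m[J_\sigma]\Big)_\sigma=\Omega(J)\,v(a_{j_1},\dots,a_{j_{2K}})\qquad\text{for all }J .
\]
\end{proposition}

All coding effects and all memberships enter through the scalar $\Omega(J)$. The direction of the vector depends only on the profiles. For $K=2$, it encodes the cross-ratio of four points on a line. Most individual minors are extremely noisy, and $\Omega$ is unknown and need not have low rank, so we fit all directions together.

Let $X=(x_1,\dots,x_p)$ be trial positions of the concepts in $\R^K$. For $S\in[p]^{2K-1}$, let $L_S$ be the linear map $x\mapsto v(x,X_S)$, where $X_S$ lists the positions indexed by $S$. Put $Q(v)=|v|^2I-vv^\top$, which annihilates multiples of $v$. Given an array $\widehat T^{(s)}$ of averaged minors and concept weights $\nu$, define
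\begin{equation}\label{eq:psi}
\widehat\Psi^{(s)}_j(x;X)=\frac1{\nu_j}\sum_SL_S^\top Q(L_Sx)\,\widehat{\mathbf T}^{(s)}(j,S),
\qquad \widehat{\mathbf T}^{(s)}(J)=\big(\widehat T^{(s)}(J_\sigma)\big)_\sigma .
\end{equation}
At the true positions this has mean zero, whatever $\Omega$ may be.

\subsection{Federated minor averaging}

Algorithm~\ref{alg} gives the protocol. A small site sends its table, which is sparse. A large site sends a rank-$K$ matrix whose minors have means of the same form. The constants $C_0,C_1,C_2,R_0,\lambda$ depend only on $K$ and $c_0$. For a failure probability $\delta\in(0,1)$, put
\[
\eps=\sqrt{\frac{p\log(2p/\delta)}{N\nt}} .
\]
Let $\mathcal P$ be the Euclidean projection onto $\cB=\{x\in\R^K:x(1)=1,\ |x|\le R_0\}$, and let $\mathcal T(x)=[x]_+/\|[x]_+\|_1$. An undefined operation returns an arbitrary value of the required type.

\begin{algorithm}[!ht]
\caption{Federated minor averaging}\label{alg}
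\begin{algorithmic}[1]
\Statex \textit{Local upload.}
\State A \emph{small} site, with $t_m<C_0p\log(2pM/\delta)$, sets $\widehat G_m=\bar G_m$.
\State Any other site is \emph{large}. It draws disjoint random folds $\cI_0,\cI_1,\cI_2$ of $\lfloor t_m/3\rfloor$ pairs each. It forms $D=\diag(G_{\cI_0}\1+\1/p)$ and the top $K$ left singular vectors $\Xi$ of $D^{-1/2}G_{\cI_0}D^{-1/2}$. It clips the entries of $D^{-1/2}\Xi$ to $[-C_1,C_1]$ to get $\phi$, and sets $\widehat G_m=(G_{\cI_1}\phi)(G_{\cI_2}\phi)^\top$.
\State Each site uploads $\bar d^{(m)}=n_m^{-1}\sum_id_i^{(m)}$ and $\widehat G_m$, in sparse or factored form.
\Statex \textit{Server-side recovery.}
\State Normalize $\sum_{m\in\cM_1}\alpha_m\bar d^{(m)}$ to a probability vector $\nu$. For $s=2,3$, set $\widehat T^{(s)}(J)=\sum_{m\in\cM_s}\alpha_m\widehat G_m[J]$.
\State Compute a starting point $X\in\cB^p$ from $\cM_1$ and $\cM_2$ (Appendix~\ref{app:init}).
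\State\label{st:joint} Repeat $\lceil C_2\log(1/\eps)\rceil$ times, for all $j$ at once: $x_j\gets\mathcal P\{x_j+\lambda\widehat\Psi^{(2)}_j(x_j;X)\}$.
\State\label{st:row} Freeze $X$ and set $\widehat x_j=x_j$. Repeat as many times: $\widehat x_j\gets\mathcal P\{\widehat x_j+\lambda\widehat\Psi_j^{(3)}(\widehat x_j;X)\}$.
\State Apply successive projection \cite{gv} to $\widehat x_1,\dots,\widehat x_p$ to get $\widehat V\in\R^{K\times K}$. Output $\widehat\Pi$, with rows $\widehat\pi_j=\mathcal T(\widehat V^{-1}\widehat x_j)$.
\end{algorithmic}
\end{algorithm}

No broadcast precedes the upload. A large site sends $(2K+1)p$ numbers and a small site sends $O(p\log(2pM/\delta))$. For fixed $K$ and $c_0$, the running time is polynomial.

Once it receives $\widehat\Pi$, a site estimates memberships locally. It forms the following linear map on $K\times K$ matrices, where $x\wedge y$ is the vector of $2\times2$ minors of $[x,y]$:
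\[
\widehat{\mathcal L}(B)=\sum_{j,j'}\bar G_m(j,j')\ \widehat\pi_j\otimes\widehat\pi_j\otimes(\widehat\pi_j\wedge B\widehat\pi_{j'}).
\]
With $\widehat B$ a minimizer of $|\widehat{\mathcal L}(B)|$ over $\|B\|_F=1$, it sets
\begin{equation}\label{eq:w}
\widehat w_i^{(m)}=\mathcal T(z_i/\1^\top z_i),\qquad
z_i=(\widehat B\,\widehat\Pi^\top\bar G_m\widehat\Pi)^{-1}\widehat\Pi^\top d_i^{(m)} .
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $c_0$. All proofs are in Appendix~\ref{app}. Our main result controls every concept at once.

\begin{theorem}[Topic recovery under unknown coding effects]\label{thm:main}
Suppose Assumption~\ref{ass} holds, $N\ge2$ and $\eps\le c$. With probability at least $1-\delta$, there is $\gamma\in[c,C]^K$ such that, after relabeling the topics,
\[
\max_{j\le p}\|\widehat\pi_j-\pi_j^\gamma\|_1+L^\circ(\widehat\Pi,A)\le C\sqrt{\frac{p\log(2p/\delta)}{N\nt}} .
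\]
\end{theorem}

Only the total number of tokens appears. For instance, take $n_m=K$ and $N=2$. Each site then has $p$ unknown coding parameters and just $2K$ tokens, yet $M\gg p\log p$ sites give uniform consistency. For comparison, the guarantee of \cite{yan} concerns $A$ itself when $b_{mj}\equiv1$. It requires $Nn_m\gtrsim p^2$ and contains terms of order at least $p/(Nn_m)$ and $\sqrt p/N$, which do not decrease with $M$.

The next result uses the same $\gamma$ at every site. Representations from different hospitals can therefore be compared directly.

\begin{theorem}[Comparable patient representations]\label{thm:w}
Under the conditions of Theorem~\ref{thm:main}, fix a patient $i$ at an informative site $m$, and fix $\delta'\in(0,1)$. With probability at least $1-\delta-\delta'$, the conclusion of Theorem~\ref{thm:main} holds and, with its $\gamma$ and labeling,
\[
\|\widehat w_i^{(m)}-(w_i^{(m)})^\gamma\|_1\le C\Big\{\eps+\sqrt{\log(2/\delta')/N}\Big\}.
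\]
\end{theorem}

The second term is the usual sampling error of one record. The bound applies even when $Nn_m\ll p$, so that the site has never seen most concepts.

The rate in Theorem~\ref{thm:main} cannot be improved by centralizing the data or by removing the coding effects.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are $c_\star(K)>0$ and $p_0(K)$ with the following property. Let $c_0\le c_\star(K)$, $p\ge p_0(K)$ and $\min_m n_m\ge K$, and let each group $\cM_s$ hold at least $c_0\nt$ patients. Then
\[
\inf_{\widehat A}\sup\ \mathbb P\Big\{L^\circ(\widehat A,A)\ge c\min\Big(1,\sqrt{\frac{p\log p}{N\nt}}\Big)\Big\}\ge\frac14 .
\]
The infimum is over all estimators based on the full data. The supremum is over parameters that satisfy Assumption~\ref{ass} and have $b_{mj}\equiv1$.
\end{theorem}

Thus, once it is below a small constant, $\sqrt{p\log p/(N\nt)}$ is the minimax rate both with and without coding effects. Since $L^\circ$ is at most the permutation-aligned $\ell_1$ loss, the lower bound holds for that loss too. The logarithm comes from anchors hidden among near-anchors.

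Finally, two ingredients of Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}[Site labels and overlap are needed]\label{thm:neg}
Let $n_m=n$ for all $m$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $c_0\le c_\star(K)$, $p\ge p_0(K)$, $3K\mid M$ and $K\mid n$, with groups of equal size. There are two parameters satisfying Assumption~\ref{ass}, with loadings $A$ and $A'$, under which the unordered collection of all records has the same law for every $N$. Yet $\max\{L^\circ(\widehat A,A),L^\circ(\widehat A,A')\}\ge c$ for every matrix $\widehat A$.
\item Let $K=2$, $4\mid p$ and $n\ge2$. Consider the parameters that have anchors and for which $\min_jph_j$, $\lambda_{\min}(\sum_jh_j\pi_j\pi_j^\top)$, $\min_m\lambda_{\min}(\Sigma_{W,m})$ and $\min_{m,j}b_{mj}$ exceed a small absolute constant. Over this class,
\[
\inf_{\widehat A}\sup\ \mathbb P\{L^\circ(\widehat A,A)\ge c\,(Nn)^{-1/2}M^{-1/4}\}\ge1/4 .
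\]
\end{enumerate}
\end{theorem}

Part (a) covers pooled Topic-SCORE, the centralized reference in \cite{yan}. Part (b) reflects a division of labor. Anchors identify the topics, while concepts shared between topics distinguish case mix from coding practice.

\section{Discussion, limitations, and broader impact}

Under Assumption~\ref{ass}, hospitals need not agree on how often they record each concept in order to obtain the full benefit of pooling. Small clinics contribute at the same order per token as large hospitals. The results also suggest caution in using closeness to a pooled fit as a benchmark, since that fit can be inconsistent.

Several limitations remain. The model excludes coding effects that depend jointly on concept, topic and site, and it excludes topics private to one site. We treat $K$ as fixed. The constants, especially in the initializer, are large, the tuning uses $c_0$, and we report no experiments. The exact rate without overlap is open. Finally, the protocol has no formal privacy guarantee. A small site's table has no patient identifiers, but it shows pairs of codes that occurred together, and for $N=2$ these pairs are the records. Deployment at such sites would need further protection.

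\appendix
\section{Proofs and technical details}\label{app}

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $M_\nu=\diag(\nu)$. A matrix is \emph{well conditioned} if its singular values lie in $[c,C]$. Put $t=\sum_mt_m\ge N\nt/3$, so that $\alpha_m=t_m/t$. The proof uses a small accuracy parameter $\eta$. Constants depend on $\eta$ only when they carry it as a subscript. We choose $\eta$ in terms of $K$ and $c_0$, and then take $C_0$ large and $\eps$ small in terms of $\eta$.

Within site $m$, let $\tilde w_i=w_i/\|A_mw_i\|_1$, so that $q_i=A_m\tilde w_i$. Let $\tilde\Sigma_m$ be the average of $\tilde w_i\tilde w_i^\top$ over all pairs, and $\tilde\Sigma_\cI$ its average over $\cI$. Since $c_0\le\|A_mw_i\|_1\le1$,
\begin{equation}\label{eq:env}
q_i(j)\le Cb_{mj}h_j,\qquad \Sigma_{W,m}\preceq\tilde\Sigma_m\preceq CI .
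\end{equation}
If $\tilde\Sigma_\cI\succeq cI$, each coordinate of $\tilde w_i$ has average at least $c$ over $\cI$. The average of $q_i(j)$ is then of order $b_{mj}h_j$.

For a $c_0$-frame in the simplex and a unit vector $x$, we have $\sum_k\langle z_k,x\rangle^2\ge c$. At an informative site, \eqref{eq:overlap} therefore gives $\sum_jb_{mj}h_j\langle\pi_j,x\rangle^2\ge c$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rank}
\sum_jb_{mj}^2h_j\pi_j\pi_j^\top\succeq cI .
\end{equation}

Write $\Gamma\cdot x=\Gamma x/(e_1^\top\Gamma x)$. If $y(1)=1$, the derivative of $B\mapsto(I+B)\cdot y$ at zero is $\partial_y(B)=By-(e_1^\top By)y$. We also use the identities $v'^\top Q(v)v'=|v\wedge v'|^2$ and $|Q(v)v'|=|v|\,|v\wedge v'|$.

\begin{lemma}[Frames]\label{lem:frame}
Let $z_0,\dots,z_K$ be a $c$-frame with norms at most $C$. Put $Z=[z_1,\dots,z_K]$ and $u=Z^{-1}z_0$, and let $Z^{k\gets x}$ be $Z$ with column $k$ replaced by $x$. Then $Z$ is well conditioned, $|u_k|\asymp1$ for all $k$, and the following hold.
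\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $v_0(Z^{k\gets x},Z^{l\gets z_0})=(\det Z)^2(Z^{-1}x)_ku_l$. Exchanging $k$ and $l$ only rearranges the $2K$ arguments.
\item Let $L_{kl}x=v(x,z_0,(z_i)_{i\in[K]\setminus k},(z_i)_{i\in[K]\setminus l})$. Then $\max_{k\ne l}|L_{kl}x\wedge L_{kl}y|\ge c|x\wedge y|$.
\item Suppose $z_k(1)=1$ for all $k$. The map $B\mapsto(\partial_{z_k}(B))_{k=0}^K$ into $(e_1^\perp)^{K+1}$ has a right inverse of norm at most $C$.
\item If $\operatorname{tr}E=0$, then $\max_{0\le k\le K}|z_k\wedge Ez_k|\ge c\|E\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claims and (a) follow from Cramer's rule. By (a), one entry of $L_{kl}x\wedge L_{kl}y$ is $\pm(\det Z)^4u_ku_l$ times the $(k,l)$ entry of $Z^{-1}x\wedge Z^{-1}y$. This gives (b).

For (c), take $g_0,\dots,g_K\perp e_1$. Solve $\sum_{k\ge1}u_k(g_k+\kappa_kz_k)=g_0$ for the scalars $\kappa_k$, and define $B$ by $Bz_k=g_k+\kappa_kz_k$ for $k\ge1$. Then $Bz_0=g_0$, so $\partial_{z_k}(B)=g_k$ for all $k\ge0$. Also $\|B\|\le C\max_k|g_k|$.

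For (d), put $E'=Z^{-1}EZ$. The vectors $e_k\wedge E'e_k$ control the off-diagonal entries of $E'$. The vector $u\wedge E'u$ then controls each $u_ku_l(E'_{kk}-E'_{ll})$, and the trace is zero.
\end{proof}

\subsection{The uploaded matrices}

\begin{proof}[Proof of Proposition~\ref{prop:minor}]
By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
\bar G_m[J]=t_m^{-K}\sum_{|I|=K}\det\big(e_{\xi_i}(j_a)\big)_{a\le K,\,i\in I}\ \det\big(e_{\xi_i'}(j_{K+a})\big)_{a\le K,\,i\in I}.
\end{equation}
Each term is multilinear in $2K$ independent vectors. Taking expectations therefore replaces $e_{\xi_i}$ and $e_{\xi_i'}$ by $q_i$. A second use of Cauchy--Binet gives
\[
\E\bar G_m[J]=(A_m\tilde\Sigma_mA_m^\top)[J]=\det\tilde\Sigma_m\Big(\prod_ab_{mj_a}\Big)v_0(a_{j_1},\dots,a_{j_{2K}}).
\]
Take $\Omega(J)=\sum_m\alpha_m\det\tilde\Sigma_m\prod_ab_{mj_a}$.
\end{proof}

Let $\mathcal F$ be generated by all data in $\cM_1$, all fold assignments, and the data in the folds $\cI_0$. Given $\mathcal F$, the arrays $\widehat T^{(2)}$ and $\widehat T^{(3)}$ are independent. Write $T^{(s)}=\E[\widehat T^{(s)}\mid\mathcal F]$. Let $\widehat H$ be the symmetric part of $M_\nu^{-1/2}\sum_{m\in\cM_1}\alpha_m\widehat G_mM_\nu^{-1/2}$.

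\begin{lemma}[Means and concentration]\label{lem:up}
On an $\mathcal F$-event of probability at least $1-\delta/4$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\nu_j\asymp\mu_j$ for all $j$. There is a matrix $H$ with $\|\widehat H-H\|\le\eta^4$, $\operatorname{tr}H\le C$ and $H\succeq cFF^\top$. Here $F=M_\nu^{-1/2}\diag(\bar b)A$ for some $\bar b\in[c_0,1]^p$.
\item For $s=2,3$, $T^{(s)}(J)=\Omega_s(J)v_0(a_{j_1},\dots,a_{j_{2K}})$, where $\Omega_s$ is symmetric and $c\le\Omega_s\le C$.
\item For fixed $g:[p]^{2K}\to\R$ and $\ell>0$, with conditional probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_Jg(J)(\widehat T^{(s)}-T^{(s)})(J)\Big|\le C\Big\{\|g\|_{L^2(\mu^{\otimes2K})}\sqrt{\ell/t}+\|g\|_\infty\,\ell/t\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: tables.} At a large site, put $D_0=\diag(b_{mj}h_j+1/p)\preceq CM_\mu$. By~\eqref{eq:env}, the matrix $Y=D_0^{-1/2}e_{\xi_i}e_{\xi_i'}^\top D_0^{-1/2}$ satisfies $\|Y\|\le p$ and $\|\E YY^\top\|,\|\E Y^\top Y\|\le Cp$. Put $\eta_1=C/\sqrt{C_0}$. Apply Hoeffding's inequality for sampling without replacement \cite{hoeff}, and then the matrix \cite{tropp} and scalar Bernstein inequalities. With probability at least $1-\delta/8$, at all large sites and for all three folds,
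\begin{equation}\label{eq:folds}
\|\tilde\Sigma_{\cI}-\tilde\Sigma_m\|\le\eta_1,\qquad
\|D_0^{-1/2}(G_\cI-A_m\tilde\Sigma_mA_m^\top)D_0^{-1/2}\|\le\eta_1,
\end{equation}
and $cD_0\preceq D\preceq CD_0$ at the informative ones. The same Bernstein bounds and Assumption~\ref{ass}(iii) give two further facts with probability at least $1-\delta/8$. First, $\nu_j\asymp\mu_j$ for all $j$. Second, the sum of $\alpha_mM_\mu^{-1/2}(\bar G_m-\E\bar G_m)M_\mu^{-1/2}$ over the small sites of $\cM_1$ has norm at most $C\eps$. Below, the second bound in~\eqref{eq:folds} is used for $\cI_1,\cI_2$ only within $\cM_1$, so the event we need belongs to $\mathcal F$.

\emph{Step 2: the matrix $\phi$.} At an informative large site, $B=D^{-1/2}A_m$ is well conditioned by~\eqref{eq:rank}. Wedin's theorem and~\eqref{eq:folds} give $\Xi=BR+E$, with $R$ well conditioned and $\|E\|_F\le C\eta_1$. The entries of $D^{-1}A_mR$ are bounded by a constant, which we take as $C_1$. Clipping moves no entry of $D^{-1/2}\Xi$ away from the corresponding entry of $D^{-1}A_mR$. Hence $\|D^{1/2}\phi-BR\|_F\le C\eta_1$, and $A_m^\top\phi=B^\top BR+O(\eta_1)$ is well conditioned. At every large site, $\|A_m^\top\phi\|$ and $\|M_\mu^{1/2}\phi\|$ are at most $C$.

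\emph{Step 3: part (a).} Put $\Lambda_m=\tilde\Sigma_m$ at small sites and $\Lambda_m=\tilde\Sigma_mA_m^\top\phi\phi^\top A_m\tilde\Sigma_m$ at large ones. Then $0\preceq\Lambda_m\preceq CI$, and $\Lambda_m\succeq cI$ at informative sites. Define $H=M_\nu^{-1/2}\sum_{\cM_1}\alpha_mA_m\Lambda_mA_m^\top M_\nu^{-1/2}$. Its trace is at most $C$, and Steps 1 and 2 give $\|\widehat H-H\|\le C(\eta_1+\eps)\le\eta^4$. Let $\bar b$ be the sum of $\alpha_mb_m$ over the informative sites of $\cM_1$. Assumption~\ref{ass}(iii) gives $\bar b_j\ge c_0$, and Jensen's inequality gives $H\succeq cFF^\top$.

\emph{Step 4: part (b).} At a large site, $\widehat G_m[J]$ is a minor of $G_{\cI_1}\phi$ times a minor of $G_{\cI_2}\phi$. The two factors are conditionally independent, and each has an expansion like~\eqref{eq:cb}, with the rows $\phi_{\xi_i'}$ in the second determinant. Hence (b) holds with $\Omega_s(J)=\sum_{\cM_s}\alpha_m\kappa_m\prod_ab_{mj_a}$, where
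\[
\kappa_m=\det\tilde\Sigma_m\ \text{ (small)},\qquad
\kappa_m=\det\tilde\Sigma_{\cI_1}\det\tilde\Sigma_{\cI_2}\det(A_m^\top\phi)^2\ \text{ (large)}.
\]
We have $0\le\kappa_m\le C$ at all sites and $\kappa_m\ge c$ at informative ones. Now apply Assumption~\ref{ass}(iii).

\emph{Step 5: part (c).} We use Hoeffding's representation of U-statistics \cite{hoeff}. A site with $t_m<K$ contributes zero. At any other small site, order the pairs and cut them into $\lfloor t_m/K\rfloor$ disjoint $K$-sets. At a large site, do this in $\cI_1$ and $\cI_2$ and match the $K$-sets in order. Either way we get a number of disjoint blocks of order $t_m$.

By the expansions above, $\sum_Jg(J)\widehat T^{(s)}(J)$ is the average over all orderings of a sum of at most $t$ independent terms, one for each block. Each term is a factor bounded by $C/t$ times a signed sum of $(K!)^2$ values of $g$. These values are taken at rearrangements of $2K$ independent tokens, whose laws are at most $C\mu$. So each term is bounded by $C\|g\|_\infty/t$ and has second moment at most $C\|g\|_{L^2}^2/t^2$. For each ordering, the centered sum thus has moment generating function at most $\exp(C\theta^2\|g\|_{L^2}^2/t)$ for $|\theta|\le ct/\|g\|_\infty$. By Jensen's inequality, so does the average of the centered sums. Chernoff's bound gives (c).
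\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, we condition on $\mathcal F$ and assume this event. Masses of concept sets, and expectations $\E_J$ or $\E_S$ over concepts, refer to independent draws from $\nu$.

\subsection{The initializer}\label{app:init}

\begin{lemma}[Initialization]\label{lem:init}
From $\nu$, $\widehat H$ and $\widehat T^{(2)}$ one can compute, in polynomial time, points $x_j^0$ with $x_j^0(1)=1$ that have the following property. With probability at least $1-\delta/4$, there is a matrix $\Gamma_0$ such that $\max_j|x_j^0-\Gamma_0\cdot\pi_j|\le C\eta$ and
\begin{equation}\label{eq:regular}
\|\Gamma_0\|\le C_3,\qquad\|\Gamma_0^{-1}\|\le C_3,\qquad \min_je_1^\top\Gamma_0\pi_j\ge1/C_3 .
\end{equation}
The constant $C_3\ge1$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
The matrix $H$ may have high rank, but its trace is bounded. We use this to group the concepts into boundedly many cells with nearly constant profiles, and then take $K+1$ cells as a frame.

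\emph{Step 1: cells.} Let $\Xi\in\R^{p\times r}$ contain the eigenvectors of $\widehat H$ with eigenvalue above $2\eta^4$. Weyl's inequality gives $r\le C\eta^{-4}$. The quadratic form of $H$ is at most $3\eta^4$ on unit vectors orthogonal to $\Xi$. Hence $\|(I-\Xi\Xi^\top)F\|_F^2\le C\eta^4$. Put $\chi_j=\nu_j^{-1/2}\Xi^\top e_j$ and $f_j=\nu_j^{-1/2}F^\top e_j=(\bar b_jh_j/\nu_j)\pi_j$. Then
\[
\sum_j\nu_j|f_j-F^\top\Xi\chi_j|^2\le C\eta^4,\qquad \sum_j\nu_j|\chi_j|^2=r,\qquad |\pi_j-\pi_{j'}|\le C|f_j-f_{j'}| .
\]
The last bound holds because $\pi_j=f_j/\|f_j\|_1$ and $\|f_j\|_1\ge c$.

Form one cell from the concepts with $|\chi_j|>\sqrt r/\eta$. Its mass is at most $\eta^2$. Divide the other concepts by a grid of cubes of diameter $\eta^2$ in $\R^r$. There are $n_{\rm cell}\le C_\eta$ cells in total. For a nonempty set $U$, put $\pi_U=\E[\pi_j\mid j\in U]$ and ${\rm sp}(U)=\E[\,|\pi_j-\pi_U|\mid j\in U]$. Since $\|F\|\le C$, the display implies
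\begin{equation}\label{eq:spread}
\sum_{\text{cells }U}\nu(U)\,{\rm sp}(U)\le C\eta^2 .
\end{equation}
Call a set \emph{pure} if ${\rm sp}(U)\le\eta$, and call a cell \emph{heavy} if $\nu(U)\ge\eta/n_{\rm cell}$. The cells that fail either condition have total mass at most $C\eta$. The server can check heaviness but not purity.

\emph{Step 2: block averages.} Define
\[
\widehat T\{U_1,\dots,U_{2K}\}=\sum_{J\in U_1\times\dots\times U_{2K}}\widehat T^{(2)}(J)\Big/\prod_a\nu(U_a).
\]
Consider the lists of heavy cells in which at most one entry is replaced by a singleton. There are at most $C_\eta p$ of them, and their test functions satisfy $\|g\|_\infty,\|g\|_{L^2}^2\le C_\eta p$. By Lemma~\ref{lem:up}(c), with probability at least $1-\delta/4$ all these averages are within $C_\eta\eps\le\eta$ of their means. Singletons are pure. If all sets in such a list are pure, Lemma~\ref{lem:up}(b) gives
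\begin{equation}\label{eq:block}
\widehat T\{U_1,\dots,U_{2K}\}=\bar\omega\,v_0(\pi_{U_1},\dots,\pi_{U_{2K}})+O(\eta).
\end{equation}
Here $\bar\omega\asymp1$ is the conditional mean of $\Omega_2(J)\prod_a(h_{j_a}/\nu_{j_a})$. It does not depend on the order of the sets.

\emph{Step 3: frames of cells.} For a tuple $\mathbf U=(U_0,\dots,U_K)$ of heavy cells, write $\vec U=(U_1,\dots,U_K)$ and $\beta_l=\widehat T\{\vec U,\vec U^{l\gets U_0}\}$. Give $\mathbf U$ the mass $\prod_k\nu(U_k)$, and call it pure if all its cells are. Call it \emph{admissible} if $\min_l|\beta_l|\ge c_1$. By~\eqref{eq:block}, we can choose $c_1$, independently of $\eta$, so that a pure tuple is admissible whenever its centers $\pi_{U_k}$ form a $c_0/2$-frame.

By~\eqref{eq:overlap}, $K+1$ random profiles form a $c_0$-frame with probability at least $c$. By~\eqref{eq:spread} and Markov's inequality, with probability at least $1-C\eta$ they lie in pure heavy cells and within $\eta$ of the centers. So the pure admissible tuples have mass at least $c$, whereas the impure tuples have mass at most $C\eta$. Conversely, the centers of a pure admissible tuple form a $c$-frame. This follows from~\eqref{eq:block}, because determinants of probability vectors are at most one in absolute value.

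\emph{Step 4: a candidate from each admissible tuple.} For each concept $j$ and $k\ne l$, put
\[
\psi_{kl}=\sgn(\beta_l)\,\widehat T\{\vec U^{k\gets\{j\}},\vec U^{l\gets U_0}\}.
\]
Choose $(k,l)$ maximizing $|\psi_{kl}|$. Form the vector with $k$th entry $\sgn\psi_{kl}$ and with $i$th entry $\psi_{ik}/|\psi_{ki}|$ for $i\ne k$. Let $\widehat y_j^{\,\mathbf U}$ be its normalization to unit length.

Suppose $\mathbf U$ is pure, and use the notation of Lemma~\ref{lem:frame} for its centers. Then $\sgn\beta_l=\sgn u_l$. The matrix $\Gamma_{\mathbf U}=\diag(|u_1|,\dots,|u_K|)^{-1}Z^{-1}$ is well conditioned. Put $y=\Gamma_{\mathbf U}\pi_j$. Lemma~\ref{lem:frame}(a) and~\eqref{eq:block} give, for all distinct $i,i'$,
\[
\psi_{ii'}=\kappa_{ii'}y_i+O(\eta),\qquad \kappa_{ii'}=\kappa_{i'i}\asymp1 .
\]
Hence $|y_k|\ge c$ at the chosen index, and the vector we formed is $y/|y_k|+O(\eta)$. Writing $\langle x\rangle=x/|x|$, we conclude that $\max_j|\widehat y_j^{\,\mathbf U}-\langle\Gamma_{\mathbf U}\pi_j\rangle|\le C\eta$.

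\emph{Step 5: selection.} Fix an $\eta$-net of $\{\Gamma:\|\Gamma\|,\|\Gamma^{-1}\|\le C'\}$. Say that an admissible $\mathbf U'$ \emph{supports} an admissible $\mathbf U$ if $\max_j|\widehat y_j^{\,\mathbf U}-\langle\Gamma\widehat y_j^{\,\mathbf U'}\rangle|\le C''\eta$ for some $\Gamma$ in the net. For suitable $C',C''$ independent of $\eta$, all pure admissible tuples support each other. Select a tuple whose supporters have the largest mass. That mass is at least $c>C\eta$, so some supporter is pure. The selected candidate therefore satisfies $\max_j|\widehat y_j-\langle\Gamma\pi_j\rangle|\le C\eta$ for a well-conditioned $\Gamma$.

\emph{Step 6: ratio coordinates.} Maximize the concave function $x\mapsto\min_jx^\top\widehat y_j$ over the unit ball. The choice $x=\langle\Gamma^{-\top}\1\rangle$ shows that the maximum is at least $c$. Take an orthogonal matrix $O$ that sends the maximizer to $e_1$. Then $x_j^0=O\cdot\widehat y_j$ and $\Gamma_0=O\Gamma$ have the stated properties.
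\end{proof}

Call $\Gamma$ \emph{regular} if it satisfies~\eqref{eq:regular} with $2C_3$ in place of $C_3$. We then also call the configuration $Y=(\Gamma\cdot\pi_j)_j$ regular. Take $R_0=4C_3^2$, so that $\cB^p$ contains the starting point and every regular configuration. The map $v$ is multilinear, and applying $\Gamma$ to all its arguments multiplies it by $(\det\Gamma)^2$. For every regular $Y$, Lemma~\ref{lem:up}(b) therefore gives
\begin{equation}\label{eq:mean}
\big(T^{(s)}(J_\sigma)\big)_\sigma=\Big(\prod_a\nu_{j_a}\Big)\omega(J)\,v(Y_J),\qquad \omega\text{ symmetric},\quad c\le\omega\le C .
\end{equation}

\subsection{Rigidity}

The next lemma says that the directions of the vectors $v(Y_J)$ determine $Y$ stably, up to a projective map. Write $\|X\|_\nu^2=\sum_j\nu_j|x_j|^2$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $Y$ be regular.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
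\item For $x,y\in\cB$, we have $\E_S|v(x,Y_S)\wedge v(y,Y_S)|^2\ge c|x-y|^2$.
\item Let $X\in\cB^p$ with $d=\|X-Y\|_\nu\le c$, and put $\cE^2=\E_J|v(X_J)\wedge v(Y_J)|^2$. There is a matrix $B$ with $\|B\|\le Cd$ and $\|X-(I+B)\cdot Y\|_\nu\le C(\cE+d^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be a small constant, and cut $\cB$ into $C_\rho$ sets of diameter at most $\rho$. By~\eqref{eq:overlap} and the pigeonhole principle, there are a $c$-frame $z_0,\dots,z_K\in\cB$ and concept sets $U_0,\dots,U_K$ of mass at least $c_\rho$ such that $|y_j-z_k|\le\rho$ on $U_k$. Let $\mathcal S_{kl}\subset[p]^{2K-1}$ be the product of these sets in the pattern that defines $L_{kl}$. It has mass at least $c_\rho$. For $S\in\mathcal S_{kl}$, $y\in\cB$ and $g\perp e_1$,
\begin{equation}\label{eq:near}
v(y,Y_S)\wedge v(g,Y_S)=L_{kl}y\wedge L_{kl}g+O(\rho|g|).
\end{equation}
Also $|y\wedge g|\ge|g|$, because $y(1)=1$ and $g(1)=0$. Taking $g=x-y$ and applying Lemma~\ref{lem:frame}(b) proves (a).

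For (b), put $\Delta=X-Y$ and
\[
\mathcal D(J)=v(Y_J)\wedge\sum_av(y_{j_1},\dots,\Delta_{j_a},\dots,y_{j_{2K}}).
\]
By multilinearity, the sum differs from $v(X_J)-v(Y_J)$ by at most $C\sum_{a<a'}|\Delta_{j_a}||\Delta_{j_{a'}}|$. The indices are independent, so this remainder has $L^2$ norm at most $Cd^2$. Hence $\|\mathcal D\|_{L^2}\le\cE+Cd^2$.

The map $B\mapsto(\E[\partial_{y_j}(B)\mid j\in U_k])_k$ is within $C\rho$ of the map in Lemma~\ref{lem:frame}(c), so it too has a bounded right inverse. We can thus choose $B$ with $\|B\|\le C_\rho d$ such that $\Delta_j'=\Delta_j-\partial_{y_j}(B)$ has mean zero on each $U_k$. Replacing $\Delta$ by $\Delta'$ changes the sum in $\mathcal D(J)$ by a multiple of $v(Y_J)$, and so leaves $\mathcal D(J)$ unchanged.

Put $\bar\Delta=\max_k\E[\,|\Delta_j'|\mid j\in U_k]$ and $r_j^2=\E_S|\mathcal D(j,S)|^2$. Fix $j$ and average $\mathcal D(j,S)$ over $S\in\mathcal S_{kl}$. The result has norm at most $C_\rho r_j$. Its term $a=1$ is given by~\eqref{eq:near} with $y=y_j$ and $g=\Delta_j'$. Each other term is a linear function of $\Delta'_{j_a}$ with coefficients independent of $S$, plus $O(\rho|\Delta'_{j_a}|)$. The linear part averages to zero. Lemma~\ref{lem:frame}(b) now gives
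\[
|\Delta_j'|\le C_\rho r_j+C\rho\bar\Delta\qquad\text{for all }j .
\]
Average this over each $U_k$. With $C\rho\le1/2$, we get $\bar\Delta\le C_\rho\|\mathcal D\|_{L^2}$, and hence $\|\Delta'\|_\nu\le C_\rho\|\mathcal D\|_{L^2}$. Finally, $(I+B)\cdot y_j=y_j+\partial_{y_j}(B)+O(\|B\|^2)$. Since $\rho$ depends only on $K$ and $c_0$, this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Psi^{(s)}$ be defined as in~\eqref{eq:psi}, with $T^{(s)}$ in place of $\widehat T^{(s)}$.

\paragraph{Step 1: the population update contracts.}
Let $Y$ be regular and $X\in\cB^p$, with $d$ and $\cE$ as in Lemma~\ref{lem:rigid}. Write $\Psi_j=\Psi_j^{(2)}(x_j;X)$. By~\eqref{eq:mean}, $\|\Psi\|_\nu\le C\cE$. Rearranging $J$ permutes the coordinates of $v$ and fixes $\omega$. Hence
\[
\sum_j\nu_j\langle\Psi_j,y_j-x_j\rangle=\frac1{2K}\E_J\,\omega(J)\Big\langle\sum_av(x_{j_1},\dots,y_{j_a}-x_{j_a},\dots,x_{j_{2K}}),\ Q(v(X_J))\,v(Y_J)\Big\rangle .
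\]
The inner sum equals $v(Y_J)-v(X_J)$ up to a remainder of $L^2$ norm at most $Cd^2$. The right side is therefore at least $c\cE^2-Cd^2\cE$. For a small constant step size $\lambda$,
\[
\|X+\lambda\Psi-Y\|_\nu^2\le d^2-c\lambda\cE^2+C\lambda d^2\cE .
\]
Fix a small constant $c_2$, and let $d$ be small relative to it. If $\cE\ge c_2d$, the last display gives $\|X+\lambda\Psi-Y\|_\nu\le(1-c)d$. If $\cE<c_2d$, Lemma~\ref{lem:rigid}(b) gives $\|X+\lambda\Psi-(I+B)\cdot Y\|_\nu\le C(c_2d+d^2)\le d/2$. In both cases there is a matrix $B$, possibly zero, with
\begin{equation}\label{eq:contract}
\|B\|\le Cd,\qquad\|X+\lambda\Psi-(I+B)\cdot Y\|_\nu\le(1-c)d .
\end{equation}

\paragraph{Step 2: the noise is uniformly small.}
On $\R^p$, use the norm $\|f\|_*=\max(\|f\|_{L^2(\mu)},\eps\|f\|_\infty)$. We claim that, with probability at least $1-\delta/4$, for all $a$ and all $f_1,\dots,f_{2K}$,
\begin{equation}\label{eq:unif}
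|\langle\widehat T^{(2)}-T^{(2)},f_1\otimes\dots\otimes f_{2K}\rangle|\le C\eps\|f_a\|_*\prod_{a'\ne a}\|f_{a'}\|_\infty .
\end{equation}
By multilinearity, it suffices to let the $f_{a'}$ range over $\{\pm1\}^p$ and $f_a$ over a $1/2$-net of the $\|\cdot\|_*$ unit ball. The net has at most $5^p$ points, so there are $e^{O(p)}$ choices. Lemma~\ref{lem:up}(c) with $\ell=Cp\log(2p/\delta)$ proves the claim.

For any $X\in\cB^p$, put $\zeta_j=(\widehat\Psi_j^{(2)}-\Psi_j^{(2)})(x_j;X)$ and $g_j=\zeta_j/\max(1,|\zeta_j|)$. Expand the polynomial $Q(v(X_J))v(g_{j_1},x_{j_2},\dots,x_{j_{2K}})$ into monomials. This writes $\sum_j\nu_j\langle g_j,\zeta_j\rangle$ as a bounded number of terms of the form~\eqref{eq:unif}. In each, one factor is bounded pointwise by $C|g_j|$ and the others by $C$. Thus
\[
\|g\|_\nu^2\le\sum_j\nu_j\langle g_j,\zeta_j\rangle\le C\eps(\|g\|_\nu+\eps),
\]
and so $\|g\|_\nu\le C\eps$. The projection $\mathcal P$ is a contraction with bounded range. The noise therefore changes the $j$th updated point by at most $C\min(1,|\zeta_j|)=C|g_j|$.

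\paragraph{Step 3: the joint iteration.}
Let $X^i$ be the iterates in line~\ref{st:joint}. Starting from $\Gamma_0$, define $\Gamma_{i+1}=(I+B_i)\Gamma_i$ with $B_i$ from~\eqref{eq:contract}. Put $d_i=\|X^i-(\Gamma_i\cdot\pi_j)_j\|_\nu$, so that $d_0\le C\eta$. As long as the matrices remain regular, Steps 1 and 2 give
\[
d_{i+1}\le(1-c)d_i+C\eps .
\]
Over $\lceil C_2\log(1/\eps)\rceil$ steps, the distances stay below $C(\eta+\eps)$, and $\sum_i\|B_i\|\le C\{\eta+\eps\log(1/\eps)\}$. For small $\eta$ and $\eps$, induction shows that every $\Gamma_i$ is regular. With $C_2$ large enough, the final iterate satisfies $\|X-Y\|_\nu\le C\eps$ for a regular $Y=(\Gamma\cdot\pi_j)_j$.

\paragraph{Step 4: row-wise accuracy.}
Condition on $X$, which is independent of $\widehat T^{(3)}$. The map $x\mapsto\widehat\Psi_j^{(3)}(x;X)$ is quadratic. Each of its coefficients is $\nu_j^{-1}$ times a sum of $\widehat T^{(3)}$ against a bounded function supported on tuples containing $j$. Lemma~\ref{lem:up}(c) applies with $\|g\|_\infty,\|g\|_{L^2}^2\le Cp$. With probability at least $1-\delta/4$, all these coefficients, for all $j$, are within $C\eps$ of their means. By~\eqref{eq:mean}, replacing $X$ by $Y$ changes each mean by at most $C\|X-Y\|_\nu$. Hence
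\[
\max_j\sup_{x\in\cB}|\widehat\Psi_j^{(3)}(x;X)-\Psi_j^{(3)}(x;Y)|\le C\eps .
\]
By~\eqref{eq:mean} and Lemma~\ref{lem:rigid}(a),
\[
\langle\Psi_j^{(3)}(x;Y),y_j-x\rangle=\E_S\,\omega(j,S)|v(x,Y_S)\wedge v(y_j,Y_S)|^2\ge c|x-y_j|^2 ,
\]
while $|\Psi_j^{(3)}(x;Y)|\le C|x-y_j|$. For small $\lambda$, each update in line~\ref{st:row} takes an error $e$ to at most $(1-c)e+C\eps$. It follows that $\max_j|\widehat x_j-y_j|\le C\eps$.

\paragraph{Step 5: vertex hunting.}
Put $\gamma=\Gamma^\top e_1$. Applying regularity at the anchors gives $\gamma\in[c,C]^K$. The matrix $V=\Gamma\diag(\gamma)^{-1}$ is well conditioned, and $y_j=V\pi_j^\gamma$.

We use the robustness theorem for successive projection \cite{gv}, also proved in the appendix of \cite{yan}. It concerns points that are convex combinations of the columns of a well-conditioned $V$ and that include each column. If each point is perturbed by at most $e\le c$, the algorithm returns $\widehat V$ with $\|\widehat V-V\|\le Ce$, up to a column permutation. Thus $\max_j|\widehat V^{-1}\widehat x_j-\pi_j^\gamma|\le C\eps$. The map $\mathcal T$ at most doubles the $\ell_1$ distance to a probability vector, which proves the row-wise bound.

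Finally, $A=D_1\Pi^\gamma D_2$, where $\Pi^\gamma$ has rows $\pi_j^\gamma$, $D_1=\diag(h_j\gamma^\top\pi_j)$ and $D_2=\diag(\gamma)^{-1}$. Since $\sum_jh_j=K$, we get $L^\circ(\widehat\Pi,A)\le C\eps$. The four exceptional events have total probability at most $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:w}}

Put $\rho_j=b_{mj}h_j\gamma^\top\pi_j$ and $\bar w_i=\diag(\gamma)^{-1}\tilde w_i$, and abbreviate $\pi_j^\gamma$ to $\varpi_j$. Then $q_i(j)=\rho_j\langle\varpi_j,\bar w_i\rangle$. Let $R=\sum_j\rho_j\varpi_j\varpi_j^\top$, and let $\Sigma$ be the site average of $\bar w_i\bar w_i^\top$. Both are well conditioned, by~\eqref{eq:env} and~\eqref{eq:rank}. Define
\[
\mathcal N(E)=\sum_j\rho_j\,\varpi_j\otimes\varpi_j\otimes(\varpi_j\wedge E\varpi_j),\qquad \zeta=\eps+\sqrt{\log(2/\delta')/N}.
\]
We may assume that $\zeta$ is small, since otherwise the claim is trivial.

With the stated probability, uniformly over $\|B\|_F\le1$,
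\begin{equation}\label{eq:mom}
\widehat{\mathcal L}(B)=\mathcal N(BR\Sigma)+O(\zeta),\qquad
\widehat\Pi^\top\bar G_m\widehat\Pi=R\Sigma R+O(\zeta),\qquad
\widehat\Pi^\top d_i=R\bar w_i+O(\zeta).
\end{equation}
Indeed, replacing $\widehat\pi_j$ by $\pi_j^\gamma$ costs $C\eps$ by Theorem~\ref{thm:main}. For fixed $\gamma$, the resulting statistics are averages of at least $N/3$ independent bounded terms with the displayed means. The terms are $C$-Lipschitz in $\gamma\in[c,C]^K$. Dudley's entropy bound and the bounded-differences inequality therefore control the deviations uniformly in $\gamma$, which covers the data-dependent choice.

Clearly $\mathcal N(I)=0$. For traceless $E$, Lemma~\ref{lem:frame}(d) and~\eqref{eq:overlap} give
\[
c\|E\|^2\le\sum_j\rho_j|\varpi_j\wedge E\varpi_j|^2
=\sum_{k,l}\Big\langle e_k\wedge Ee_l,\sum_j\rho_j\varpi_j(k)\varpi_j(l)\,\varpi_j\wedge E\varpi_j\Big\rangle
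\le C\|E\|\,|\mathcal N(E)| .
\]
So the kernel of $B\mapsto\mathcal N(BR\Sigma)$ is spanned by $(R\Sigma)^{-1}$, and its other singular values are at least $c$. By~\eqref{eq:mom}, $\widehat B=\kappa(R\Sigma)^{-1}+O(\zeta)$ for a scalar with $|\kappa|\asymp1$. Hence $\widehat B\,\widehat\Pi^\top\bar G_m\widehat\Pi=\kappa R+O(\zeta)$, and $z_i=\bar w_i/\kappa+O(\zeta)$ in~\eqref{eq:w}. Since $\1^\top\bar w_i\asymp1$ and $\bar w_i/\1^\top\bar w_i=w_i^\gamma$, the claim follows.\qed

\subsection{Proofs of the lower bounds}

We use Le Cam's method in the following form. Suppose one parameter and a mixture of others generate laws with $\chi^2$ divergence at most $1$, and hence total variation at most $1/2$. Suppose also that no matrix has loss below $e$ both at that parameter and at a member of the mixture. Then every estimator has loss at least $e$ with probability at least $1/4$ at some parameter.

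\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $r=\lfloor p/(K+1)\rfloor$. Divide the concepts into blocks $I_1,\dots,I_K$ of size $r$ and a remainder $I_0$, and set $h_j=K/p$. Let $A^0$ have profile $e_k$ on $I_k$ and $\1/K$ on $I_0$. At each site, use the memberships $w_k=e_k/2+\1/(2K)$, $k\in[K]$, in proportions as equal as possible.

For $\theta\in(0,1/2]$, put $R_\theta=(1-\theta)I+\theta\1\1^\top/K$. For $\mathbf j\in I_1\times\dots\times I_K$, obtain $A^{\mathbf j}$ from $A^0$ by changing the profile on $I_k\setminus\{j_k\}$ to $R_\theta e_k$. Pair it with the memberships $R_\theta^{-1}w_k$, which lie in the simplex. All these matrices are column-stochastic by symmetry, and all have anchors. One concept from each block, other than the $j_k$, gives a $2^{1-K}/K$-frame. Also $\lambda_{\min}(\Sigma_{W,m})\ge1/(8K)$. So Assumption~\ref{ass} holds when $c_\star(K)$ is small.

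\emph{Separation.} Suppose $\widehat A$ has loss below $c'\theta$ at both $A^0$ and $A^{\mathbf j}$, as witnessed by rescaled and permuted copies $B$ and $B'$. By averaging, there are rows $i\in I_0$ and $j\in I_1\setminus\{j_1\}$ on which both copies are within $Cc'\theta/p$ of their targets. Consider the numbers $B(j,k)/B(i,k)$ for $k\in[K]$, and divide the second largest by the largest. This ratio is invariant under rescalings and column permutations. It is at most $Cc'\theta$ for $B$ and at least $\theta/K-Cc'\theta$ for $B'$. For small $c'$, this is a contradiction.

\emph{Divergence.} A token's laws under $A^0$ and $A^{\mathbf j}$ differ only at $j_1,\dots,j_K$, and there by at most $C\theta/p$. Under $A^0$, all probabilities are at least $1/(2p)$. Put $x=CN\nt\theta^2/p$. The likelihood ratios $Z_{\mathbf j}$ then satisfy
\[
\E_0Z_{\mathbf j}Z_{\mathbf j'}\le\exp(x\,\#\{k:j_k=j_k'\}).
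\]
For the uniform mixture, $1+\chi^2\le(1+e^x/r)^K$. Take $\theta=c\min\{1,\sqrt{p\log p/(N\nt)}\}$, so that $e^x\le\sqrt p$. Then $\chi^2\le1$ for $p\ge p_0(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(a) Take $A=A^0$ and $A'=A^{\mathbf j}$ from the last proof, with $\theta=1/2$, and call their profiles $\pi_j$ and $\pi_j'$. Their separation was shown there. In both models, each site has equally many patients with each membership $w_1,\dots,w_K$, and there are equally many sites of each type $l\in[K]$. The first model has loadings $A$, and $b_{mj}=\langle\pi_j',w_l\rangle$ at sites of type $l$. The second has loadings $A'$ and $b_{mj}=\langle\pi_j,w_l\rangle$. Since $b_{mj}\ge1/(2K)$, Assumption~\ref{ass} holds. In both models, for each $(k,l)$, a fraction $K^{-2}$ of the patients have token law proportional to $\langle\pi_j,w_k\rangle\langle\pi_j',w_l\rangle$. The unordered records therefore have the same law.

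(b) Divide the concepts into four equal blocks. Let $A(s,s')$ be uniform within blocks, with block masses
\[
(\tfrac12,\ \tfrac12-s',\ s',\ 0)\ \text{ for topic 1},\qquad(0,\ s,\ \tfrac12-s,\ \tfrac12)\ \text{ for topic 2}.
\]
The odds ratio between blocks 2 and 3 is $ss'/\{(\frac12-s)(\frac12-s')\}$, which is symmetric in $s$ and $s'$. For small $\theta$, the matrices $A^+=A(\theta,3\theta)$ and $A^-=A(3\theta,\theta)$ are therefore rescalings of each other, with factors between absolute constants. Their average is $A'=A(2\theta,2\theta)$.

In the mixture, the shared matrix is $A^+$. Each site independently tosses a fair coin and takes $b_m$ so that its column-normalized loadings are $A^+$ or $A^-$. Its patients mix these columns with weights $(\frac34,\frac14)$ or $(\frac14,\frac34)$, in proportions as equal as possible. Because the scaling factors are bounded, these parameters lie in the stated class. The competing parameter has loadings $A'$, the same mixing weights, and $b_{mj}\equiv1$.

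Given the coin, token $i$ has law $q_i'\pm g_i$, where $q_i'$ is its law under $A'$. Here $q'_i(j)\ge c/p$ and $|g_i(j)|\le C\theta/p$, so $x_i=\sum_jg_i(j)^2/q_i'(j)\le C\theta^2$. For one site,
\[
1+\chi^2=\tfrac12\prod_i(1+x_i)+\tfrac12\prod_i(1-x_i)\le\cosh(CNn\theta^2).
\]
For $M$ independent sites, $1+\chi^2\le\exp(CMN^2n^2\theta^4)$. This is at most $2$ when $\theta=c(Nn)^{-1/2}M^{-1/4}$.

Suppose a matrix has loss below $c'\theta$ at both $A^+$ and $A'$. Choose rows in blocks 2 and 3 on which both rescaled copies are within $Cc'\theta/p$ of their targets. The smaller of their odds ratio and its reciprocal is invariant under rescaling and permutation. It must equal both $12\theta^2\{1+O(c'+\theta)\}$ and $16\theta^2\{1+O(c'+\theta)\}$, which is impossible for small $c'$ and $\theta$.
\end{proof}

\end{document}
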